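# No R.E. Axiomatization of Conditional Independence in Decidable Protocols

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional independence between sets of secrets, also called embedded multivalued dependency, has an undecidable propositional theory. In 2013, Naumov and Nicholls gave an r.e. axiomatization of it. This paper determines how effective the counterexamples in such a completeness theorem can be. Call a protocol decidable if an algorithm can tell which combinations of values of secrets are consistent. The theories of r.e. protocols and of co-r.e. protocols both coincide with the theory of all protocols, but the theory of decidable protocols is $\Pi^0_3$-complete. If the sets in an atomic formula may overlap, then the theory of r.e. protocols is $\Pi^0_3$-complete as well. The main result is that, up to Medvedev equivalence, the problems of computing a counterexample to a formula are exactly the problems of computing a member of a $\Pi^0_1$ class.

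## 1. INTRODUCTION

A protocol specifies which combinations of values of several secrets can occur together. Usually one can check whether a combination is possible. If secrets $a$ and $b$ are two numbers and secret $c$ is their product, then a short computation tells whether given values of $a$ and $c$ are consistent. If $a$ is a program and $c$ is its output, then the consistent pairs can be listed, but they cannot be recognized. We call protocols of the first kind *decidable* and those of the second kind *recursively enumerable* (r.e.).

Sets of secrets $A$ and $B$ are independent conditionally on a set $C$, written $A \parallel_C B$, if, once the values of $C$ are fixed, all possible values of $A$ can be combined with all possible values of $B$. Parker and Parsaye-Ghomi [14] showed that finitely many inference rules do not describe this relation. Herrmann [5, 6] proved its implication problem undecidable, both for arbitrary and for finite protocols. Naumov and Nicholls [13] gave an r.e. axiomatization for disjoint sets $A$, $B$, and $C$. They pointed out that their construction of counterexamples breaks down when the sets overlap. Hannula and Kontinen [4] axiomatized implication for overlapping sets by using inclusion atoms and new variables.

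Herrmann's result implies that some formulas have only infinite counterexamples. It leaves room for the next best thing: that every formula that is not valid fails in a decidable protocol. We show that this is false, and that no r.e. set of additional axioms closes the gap. The table describes the set of formulas true in each class of protocols. The three middle rows are proved here.

| Protocols | Disjoint sets | Overlapping sets |
|---|---|---|
| all | r.e., undecidable | r.e., undecidable |
| co-r.e. | same as for all protocols | same as for all protocols |
| r.e. | same as for all protocols | $\Pi^0_3$-complete |
| decidable, or polynomial-time | $\Pi^0_3$-complete | $\Pi^0_3$-complete |
| finite | co-r.e., undecidable | co-r.e., undecidable |

The third row shows that the difficulty with overlapping sets noticed in [13] is not an accident of the proof. One overlapping atom is enough to cause it.

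The main result is an exact description of how hard it is to compute a counterexample. For every $\Pi^0_1$ class we construct an implication between disjoint atoms whose counterexamples compute members of the class, and can be computed from them (Theorem 1). Conversely, every formula corresponds to such a class (Theorem 2). In particular, there is a single implication that is as hard to refute as it is to complete Peano arithmetic.

The closest earlier results of this kind concern other languages. Mostowski [11] found a first-order sentence with no r.e. model. Hanf [3] and Myers [12] found tile sets with no computable tiling, and Simpson [16] showed that tile sets realize the Medvedev degrees of all nonempty $\Pi^0_1$ classes. We know of no earlier result on computable counterexamples for conditional independence.

Our construction borrows three ideas. Composition of functions is encoded by a triangle of secrets, as in the coordinatization arguments of Herrmann [5] and, for random variables, of Kühne and Yashfe [8] and Li [10]. Li [9] used colored grids for probabilistic independence with a binary variable. Functional dependencies are removed by copying variables, an idea of Beeri and Vardi used in [6]. The new step is to make independence atoms choose infinitely many bits, although they can neither name a value nor express a disjunction. An atom splits a pair of distinct values into two pairs, at least one of which again consists of distinct values. We arrange that the split preserves all earlier choices.

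## 2. SYNTAX AND SEMANTICS

DEFINITION 1. *An atom is an expression $A \parallel_C B$, where $A$, $B$, and $C$ are finite sets of secret variables. The set $\Phi^+$ consists of all Boolean combinations of atoms. Its subset $\Phi$ consists of the formulas in which the three sets of every atom are pairwise disjoint. An implication is a formula $\bigwedge H \to \psi$, where $H \cup \{\psi\}$ is a finite set of atoms.*

A *protocol* over a finite set $S$ of variables is a set $R$ of functions on $S$, called *runs*. We write $r \equiv_A s$ if runs $r$ and $s$ agree on $A$. Commas between sets or variables denote union.

DEFINITION 2. *$R \vDash A \parallel_C B$ if, for all $r, s \in R$ with $r \equiv_C s$, there is $r' \in R$ such that $r \equiv_{A,C} r' \equiv_{B,C} s$. Boolean connectives have their usual meaning. A formula is valid if it holds in all protocols over its variables.*

We omit an empty $C$, and we write $A \rhd B$ for $B \parallel_A B$. The latter atom says that runs that agree on $A$ agree on $B$.

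The system of [13] axiomatizes the valid formulas of $\Phi$. The trivial atoms $\varnothing \parallel_C B$ must be counted among its axioms, since the printed axioms stay true when every atom is read as false. Nothing below depends on the choice of axioms.

DEFINITION 3. *The table of a protocol $R \subseteq \mathbb{N}^S$ is the set*
$$Tab(R) = \{r|_A \mid r \in R,\ A \subseteq S\}.$$
*Protocol $R$ is decidable, r.e., co-r.e., polynomial-time, or $Y$-decidable (decidable with oracle $Y$) if its table is.*

These properties survive the removal of variables. By a *counterexample* to $\varphi$ we mean a protocol $R \subseteq \mathbb{N}^S$ such that $R \nvDash \varphi$, where $S$ is the set of variables of $\varphi$. By the Löwenheim–Skolem theorem, every formula that is not valid has a counterexample.

One could instead call a counterexample decidable when only the set $R$ is decidable. Theorem 1 is stated so that the lower bounds hold under either reading.

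DEFINITION 4. *A class of protocols is complete for a set of formulas if each formula of the set that is not valid has a counterexample in the class.*

## 3. COMPUTABILITY NOTATIONS

We consider binary sequences $X = X(1), X(2), \dots$. A *$\Pi^0_1$ class* is the set of sequences on which some oracle machine never halts. The machine is an *index* of the class. Two families of sets are *Medvedev equivalent* if there are two oracle algorithms, one in each direction, that turn every member of one family into a member of the other. We use three known facts.

- **(F1)** Every nonempty $\Pi^0_1$ class has a member computable from the halting problem [7].
- **(F2)** The consistent completions of Peano arithmetic form a nonempty $\Pi^0_1$ class with no computable member. A set that computes one of them is said to have *PA degree*. Such a set computes a member of every nonempty $\Pi^0_1$ class [15].
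- **(F3)** The set of indices of $\Pi^0_1$ classes that have a computable member is $\Sigma^0_3$-complete [2].

Fix a $\Pi^0_1$ class $\mathcal{C}$ for Sections 4–6. Take a one-tape Turing machine that halts exactly on the sequences outside $\mathcal{C}$. It starts on cell $0$, with $X(i)$ in cell $i \ge 1$ and with all other cells blank.

Describe its computation in the usual way over a finite alphabet $\Gamma$ of tape symbols and state–symbol pairs. This gives symbols $0, 1, \mathsf{blank}, \mathsf{start}, \mathsf{halt} \in \Gamma$ and a function $f : \Gamma^3 \to \Gamma$ with the following property. For $i \in \mathbb{Z}$ and $j \ge 0$, define
$$T_X(i,0) = \begin{cases} \mathsf{blank} & \text{if } i<0,\\ \mathsf{start} & \text{if } i=0,\\ X(i) & \text{if } i>0,\end{cases}$$
$$T_X(i,j+1) = f\big(T_X(i-1,j),\, T_X(i,j),\, T_X(i+1,j)\big).$$
Then $X \in \mathcal{C}$ if and only if $T_X$ never takes the value $\mathsf{halt}$. All these data are computable from an index of $\mathcal{C}$.

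## 4. COLORINGS

The set $L$ of *labels* consists of $\Gamma$ and eight new symbols:
$$\mathsf{axis},\ \mathsf{diag},\ \mathsf{left},\ \mathsf{right},\ \mathsf{col}_0,\ \mathsf{col}_1,\ \mathsf{row}_0,\ \mathsf{row}_1.$$
Let $W = \{-1,0,1\}^2$, $\mathbf{e} = (1,0)$, and $\mathbf{n} = (0,1)$. We write $0$ for the origin of $\mathbb{Z}^2$.

DEFINITION 5. *A coloring is a family $Z = (Z_\ell)_{\ell \in L}$ of subsets of $\mathbb{Z}^2$. A clause is an expression*
$$\ell_1[z_1] \wedge \dots \wedge \ell_k[z_k] \Rightarrow \ell[z]$$
*with labels from $L$ and offsets from $W$. A coloring satisfies it if, for every $u \in \mathbb{Z}^2$, the conditions $u+z_1 \in Z_{\ell_1}, \dots, u+z_k \in Z_{\ell_k}$ imply $u+z \in Z_\ell$.*

We abbreviate $\ell[0]$ to $\ell$, and use $\Leftrightarrow$ for a pair of opposite clauses. For example, $\mathsf{diag} \Leftrightarrow \mathsf{diag}[\mathbf{e}+\mathbf{n}]$ says that $Z_{\mathsf{diag}}$ is a union of diagonals.

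DEFINITION 6. *A coloring is regular if it satisfies the following clauses for all $\delta \in \{0,1\}$ and $\gamma_1,\gamma_2,\gamma_3 \in \Gamma$.*

**(C1)** $\mathsf{axis} \Leftrightarrow \mathsf{axis}[\mathbf{e}]$; $\ \mathsf{row}_\delta \Leftrightarrow \mathsf{row}_\delta[\mathbf{e}]$; $\ \mathsf{col}_\delta \Leftrightarrow \mathsf{col}_\delta[\mathbf{n}]$; $\ \mathsf{diag} \Leftrightarrow \mathsf{diag}[\mathbf{e}+\mathbf{n}]$.

**(C2)** $\mathsf{diag} \wedge \mathsf{col}_\delta \Rightarrow \mathsf{row}_\delta$; $\ \mathsf{diag} \wedge \mathsf{row}_\delta \Rightarrow \mathsf{col}_\delta$.

**(C3)** $\mathsf{axis} \wedge \mathsf{diag} \Rightarrow \mathsf{start}$; $\ \mathsf{axis} \wedge \mathsf{diag} \Rightarrow \mathsf{left}[-\mathbf{e}]$; $\ \mathsf{axis} \wedge \mathsf{diag} \Rightarrow \mathsf{right}[\mathbf{e}]$; $\ \mathsf{left} \Rightarrow \mathsf{left}[-\mathbf{e}]$; $\ \mathsf{right} \Rightarrow \mathsf{right}[\mathbf{e}]$; $\ \mathsf{left} \Rightarrow \mathsf{blank}$; $\ \mathsf{right} \wedge \mathsf{col}_\delta \Rightarrow \delta$.

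**(C4)** $\gamma_1[-\mathbf{e}] \wedge \gamma_2 \wedge \gamma_3[\mathbf{e}] \Rightarrow f(\gamma_1,\gamma_2,\gamma_3)[\mathbf{n}]$.

DEFINITION 7. *A coloring stores a binary string $\sigma_1 \dots \sigma_n$ if $0 \in Z_{\mathsf{axis}} \cap Z_{\mathsf{diag}}$ and $(0,j) \in Z_{\mathsf{row}_{\sigma_j}}$ for $1 \le j \le n$.*

LEMMA 1. *For each $X \in \mathcal{C}$ there is a regular coloring, decidable uniformly in $X$, such that $0 \in Z_{\mathsf{axis}} \cap Z_{\mathsf{diag}}$, $Z_{\mathsf{halt}} = \varnothing$, and the sets $Z_{\mathsf{col}_0}$, $Z_{\mathsf{col}_1}$ partition $\mathbb{Z}^2$.*

PROOF. Put $X(i) = 0$ for $i \le 0$. Let $Z_{\mathsf{axis}}$ be the horizontal axis, and let $Z_{\mathsf{left}}$ and $Z_{\mathsf{right}}$ be its negative and positive parts. Let
$$Z_{\mathsf{diag}} = \{(i,i) \mid i \in \mathbb{Z}\}, \qquad Z_\gamma = \{(i,j) \mid j \ge 0,\ T_X(i,j) = \gamma\} \quad (\gamma \in \Gamma),$$
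$$Z_{\mathsf{col}_\delta} = \{(i,j) \mid X(i) = \delta\}, \qquad Z_{\mathsf{row}_\delta} = \{(i,j) \mid X(j) = \delta\}.$$
Clauses (C1) and (C2) are immediate, and (C3) and (C4) follow from the definition of $T_X$. The set $Z_{\mathsf{halt}}$ is empty because $X \in \mathcal{C}$. □

LEMMA 2. *If each prefix of $X$ is stored by some regular coloring with $Z_{\mathsf{halt}} = \varnothing$, then $X \in \mathcal{C}$.*

PROOF. Take such a coloring for the prefix of length $n$, and let $1 \le i \le n$. By (C1), the point $(i,i)$ has labels $\mathsf{diag}$ and $\mathsf{row}_{X(i)}$. By (C2) and (C1), the point $(i,0)$ has label $\mathsf{col}_{X(i)}$.

Hence, by (C3), the point $(i,0)$ has label $T_X(i,0)$ for every integer $i \le n$. By (C4) and induction on $j$, the point $(i,j)$ has label $T_X(i,j)$ whenever $j \ge 0$ and $i+j \le n$. None of these labels is $\mathsf{halt}$. Since $n$ is arbitrary, $X \in \mathcal{C}$. □

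## 5. FORMULAS

In this section we define an implication $\theta \in \Phi^+$. Its overlaps will be removed in Section 6.3. The set $S$ of its variables consists of:

1. three *base* variables $x$, $y$, and $t$;
2. *links* $k^{xy}_z$ and $k^{yt}_z$ for $z \in W$, and $k^{xt}_z$ for $z \in W+W$;
3. variables $\ell[z]$ and $\hat\ell$ for $\ell \in L$ and $z \in W$.

As before, $\ell$ stands for $\ell[0]$. Let $K = \{\mathsf{axis}, \mathsf{diag}, \mathsf{row}_0, \mathsf{row}_1\}$. The set $H$ consists of the following atoms.

**(H1)** For each link $k = k^{vw}_z$:
$$v \parallel k, \qquad w \parallel k, \qquad k,v \rhd w, \qquad k,w \rhd v.$$

**(H2)** For all $z,z' \in W$:
$$x \parallel k^{xy}_z, k^{yt}_{z'}, \qquad k^{xy}_z, k^{yt}_{z'} \rhd k^{xt}_{z+z'}.$$

**(H3)** For all $\ell \in L$ and $z \in W$:
$$x \rhd \ell[z], \qquad y \rhd \hat\ell, \qquad k^{xy}_z, \ell[z] \rhd \hat\ell, \qquad k^{xy}_z, \hat\ell \rhd \ell[z].$$

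**(H4)** For each clause $\ell_1[z_1] \wedge \dots \wedge \ell_k[z_k] \Rightarrow \ell[z]$ of Definition 6:
$$\ell_1[z_1], \dots, \ell_k[z_k] \rhd \ell[z].$$

**(H5)** $\mathsf{halt} \rhd x$ and $\mathsf{col}_0, \mathsf{col}_1 \rhd x$.

**(H6)** For each $\ell \in K$: $\ \mathsf{col}_0 \parallel_\ell \mathsf{col}_1$.

Let $\psi$ be the atom $\mathsf{axis}, \mathsf{diag} \rhd x$, and let $\theta$ be $\bigwedge H \to \psi$.

Informally, (H1) and (H2) make $\mathbb{Z}^2$ act on the values of $x$. Atoms (H3) and (H4) then attach a regular coloring to every pair of values. Atoms (H6) do the splitting.

## 6. LOWER BOUND

THEOREM 1. *From an index of a $\Pi^0_1$ class $\mathcal{C}$ one can compute an implication $\varphi \in \Phi$, an atom $\eta$ of the form $x_1 \rhd x_2$ with $x_1$ and $x_2$ variables of $\varphi$, and three oracle algorithms such that:*

1. *given any $X \in \mathcal{C}$, the first decides the table of a counterexample to $\varphi$ that satisfies $\eta$;*
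2. *given the set of runs of any counterexample to $\varphi$, the second computes a member of $\mathcal{C}$;*
3. *given any enumeration of the runs of any counterexample to $\eta \to \varphi$, the third computes a member of $\mathcal{C}$.*

The proof occupies the rest of this section.

### 6.1 Grid Protocol

Fix $X \in \mathcal{C}$ and the coloring $Z$ from Lemma 1. Values of secrets will be finite subsets of $\mathbb{Z}^2$, coded by natural numbers. We write $\oplus$ for symmetric difference and $p+z$ for the translate of a set $p$ by a vector $z$.

DEFINITION 8. *Protocol $R_X$ has one run for each choice of finite sets $x,y,t \subseteq \mathbb{Z}^2$. The other secrets have the values*
$$k^{vw}_z = w \oplus (v+z), \qquad \ell[z] = (x+z) \setminus Z_\ell, \qquad \hat\ell = y \setminus Z_\ell.$$

LEMMA 3. $R_X \nvDash \theta$.

PROOF. The values of a link $k^{vw}_z$ and of either one of $v$, $w$ can be chosen freely, and they determine the other one. This gives (H1). The values of $x$, $k^{xy}_z$, and $k^{yt}_{z'}$ can also be chosen freely. Atoms (H2) and (H3) now follow from the identities
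$$k^{xt}_{z+z'} = k^{yt}_{z'} \oplus (k^{xy}_z + z'), \qquad \hat\ell \oplus \ell[z] = k^{xy}_z \setminus Z_\ell.$$

Consider two runs in which $x$ has values $p$ and $p'$, and let $d = p \oplus p'$. The runs agree on $\ell[z]$ if and only if $d+z \subseteq Z_\ell$. Applying a clause at each point of $d$ gives (H4). Atoms (H5) hold because $Z_{\mathsf{halt}}$ and $Z_{\mathsf{col}_0} \cap Z_{\mathsf{col}_1}$ are empty.

For (H6), suppose that $d \subseteq Z_\ell$, and put $m = p \oplus (d \cap Z_{\mathsf{col}_0})$. Then
$$p \oplus m \subseteq Z_{\mathsf{col}_0} \cap Z_\ell, \qquad m \oplus p' \subseteq Z_{\mathsf{col}_1} \cap Z_\ell.$$
Thus any run with $x = m$ is the required witness.

Finally, the values $p = \varnothing$ and $p' = \{0\}$ violate $\psi$. □

LEMMA 4. *$Tab(R_X)$ is decidable uniformly in $X$.*

PROOF. A partial assignment belongs to the table if and only if a certain finite system of equations in the unknown finite sets $x,y,t$ has a solution. Each equation has one of the forms
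$$\text{(i)}\quad (v+z) \setminus D = c, \qquad\qquad \text{(ii)}\quad w \oplus (v+z) = c.$$
Here $v$ and $w$ are unknowns, $z \in \mathbb{Z}^2$, $c$ is a given finite set, and $D$ is either empty or one of the sets $Z_\ell$.

While some equation (ii) has two different unknowns, eliminate $w$ by substituting $(v+z) \oplus c$ for it. Translation and removal of $D$ both distribute over $\oplus$. Hence the other equations can be brought back to forms (i) and (ii), with new constants computable from $X$.

After at most two eliminations every equation has one unknown, so the unknowns can be treated separately. An equation (ii) with $z = 0$ now says that $c = \varnothing$. We check it and discard it. Two cases remain for an unknown $v$.

*Case 1: there is an equation $v \oplus (v+z) = c$ with $z \ne 0$.* Let $v$ be a solution and $u \in v$. Let $i$ and $j$ be the least and the greatest integers such that $u+iz$ and $u+jz$ lie in $v$. Then $u+iz$ and $u+(j+1)z$ both lie in $c$. Thus $v$ is contained in the convex hull of $c$.

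*Case 2: all equations for $v$ have form (i).* Let $U$ be the union of the sets $c-z$ over these equations. If $v$ is a solution, then so is $v \cap U$.

In both cases it suffices to try the subsets of a known finite set. Each candidate can be checked using $X$. □

### 6.2 Pairs of Values

Let $R$ be a countable protocol over $S$ such that $R \nvDash \theta$. It is nonempty, because $\psi$ fails in it. Fix a run $r_0$. For a base variable $v$, let $V_v$ be the set of values that $v$ takes in $R$.

For each link $k = k^{vw}_z$, define $g^{vw}_z : V_v \to V_w$ by
$$g^{vw}_z(r(v)) = r(w) \quad \text{for all runs } r \text{ with } r(k) = r_0(k).$$
The four atoms (H1) say, in order, that this relation is total, onto, single-valued, and injective. So it is a bijection.

LEMMA 5. *There is an action $(\tau_u)_{u \in \mathbb{Z}^2}$ of $\mathbb{Z}^2$ on $V_x$ such that $g^{xy}_z = g^{xy}_0 \tau_z$ for all $z \in W$.*

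PROOF. Let $z,z' \in W$ and $p \in V_x$. By (H2), some run with $x = p$ agrees with $r_0$ on $k^{xy}_z$ and $k^{yt}_{z'}$, and therefore on $k^{xt}_{z+z'}$. Hence
$$g^{yt}_{z'} g^{xy}_z = g^{xt}_{z+z'}.$$
In particular, $g^{yt}_{z'} g^{xy}_0 = g^{yt}_0 g^{xy}_{z'}$. Put $\tau_z = (g^{xy}_0)^{-1} g^{xy}_z$ for $z \in W$. Then
$$g^{xt}_{z+z'} = g^{yt}_{z'} g^{xy}_0 \tau_z = g^{yt}_0 g^{xy}_{z'} \tau_z = g^{yt}_0 g^{xy}_0 \tau_{z'} \tau_z.$$
Thus $\tau_{z'} \tau_z$ depends only on $z+z'$. Also, $\tau_0$ is the identity. It follows that $\tau_{\mathbf{e}}$ and $\tau_{\mathbf{n}}$ commute, and that $\tau_{(i,j)} = \tau_{\mathbf{e}}^i \tau_{\mathbf{n}}^j$ for $(i,j) \in W$. The same formula defines the action on all of $\mathbb{Z}^2$. □

By (H3), the value of $\ell[z]$ is a function of the value $p$ of $x$. We denote it by $\ell[z](p)$. Likewise, $\hat\ell$ is a function of the value of $y$.

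DEFINITION 9. *For $p,p' \in V_x$, write $p \sim_{\ell,u} p'$ if $\ell(\tau_u p) = \ell(\tau_u p')$. The coloring $Z(p,p')$ gives label $\ell$ to the points $u$ such that $p \sim_{\ell,u} p'$.*

Each $\sim_{\ell,u}$ is an equivalence relation.

LEMMA 6. *Every coloring $Z(p,p')$ is regular. If $p \ne p'$, then no point has label $\mathsf{halt}$ in it.*

PROOF. Let $z \in W$. Choose runs with $x = p$ and $x = p'$ that agree with $r_0$ on $k^{xy}_z$. By the last two atoms of (H3),
$$\ell[z](p) = \ell[z](p') \iff \hat\ell(g^{xy}_z p) = \hat\ell(g^{xy}_z p').$$
By Lemma 5 and the case $z = 0$ of this equivalence, the right side holds if and only if $\ell(\tau_z p) = \ell(\tau_z p')$. Applying this to $\tau_u p$ and $\tau_u p'$, we get
$$p \sim_{\ell,u+z} p' \iff \ell[z](\tau_u p) = \ell[z](\tau_u p').$$
So each atom of (H4), applied to $\tau_u p$ and $\tau_u p'$, gives the corresponding clause at $u$.

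If $p \sim_{\mathsf{halt},u} p'$, then $\tau_u p = \tau_u p'$ by (H5), and so $p = p'$. □

The next lemma is the splitting step. Earlier choices survive it because they are stored in rows, and every row crosses the column in which the new choice is made.

LEMMA 7. *Suppose that $Z(p,p')$ stores a string $\sigma$ of length $n-1$. Then there is exactly one $m \in V_x$ such that*
$$p \sim_{\mathsf{col}_0,u} m \sim_{\mathsf{col}_1,u} p' \tag{1}$$
*for $u = (n,n)$. Moreover, $Z(p,m)$ stores $\sigma 0$ and $Z(m,p')$ stores $\sigma 1$.*

PROOF. By Lemma 6 and (C1), condition (1) is the same for all points $u$ of the column $\{n\} \times \mathbb{Z}$. It has at most one solution. Indeed, if $m$ and $m'$ are solutions, then $\tau_u m$ and $\tau_u m'$ agree on $\mathsf{col}_0$ and $\mathsf{col}_1$, so they are equal by (H5).

Suppose that $u$ is in this column, $\ell \in K$, and $p \sim_{\ell,u} p'$. Apply (H6) to runs in which $x$ has values $\tau_u p$ and $\tau_u p'$, and apply $\tau_u^{-1}$ to the value of $x$ in the witness. This gives a solution $m$ of (1) that also satisfies
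$$p \sim_{\ell,u} m \sim_{\ell,u} p'. \tag{2}$$

By (C1), the coloring $Z(p,p')$ has label $\mathsf{diag}$ at $(n,n)$, label $\mathsf{axis}$ at $(n,0)$, and label $\mathsf{row}_{\sigma_j}$ at $(n,j)$ for $1 \le j < n$. So a solution $m$ exists. Since it is unique, the same $m$ satisfies (2) for all these labels and points. By (C1) again, both $Z(p,m)$ and $Z(m,p')$ store $\sigma$.

Finally, $Z(p,m)$ has labels $\mathsf{diag}$ and $\mathsf{col}_0$ at $(n,n)$. By (C2) and (C1), it has label $\mathsf{row}_0$ at $(0,n)$. In the same way, $Z(m,p')$ has label $\mathsf{row}_1$ at $(0,n)$. □

DEFINITION 10. *Let $r_0, r_1, \dots$ be a sequence of all runs of $R$, possibly with repetitions. A listing of $R$ is an enumeration of all triples $(i,j,a)$ such that $r_i(a) = r_j(a)$, together with an enumeration of all pairs $(i,j)$ such that $r_i(x) \ne r_j(x)$.*

LEMMA 8. *There is an oracle algorithm that computes a member of $\mathcal{C}$ from any listing of any countable protocol $R \nvDash \theta$.*

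PROOF. Represent each value by the index of a run in which it occurs. Equality of values is semidecidable from the listing. Hence the maps $g^{vw}_z$ and their inverses can be computed by search. So the maps $\tau_u$ are computable, and the relations $\sim_{\ell,u}$ are semidecidable.

Since $\psi$ fails, a search finds values $p \ne p'$ such that $Z(p,p')$ stores the empty string. Suppose that we have $p \ne p'$ such that $Z(p,p')$ stores $\sigma$. Search for the value $m$ of Lemma 7. At least one of the inequalities $p \ne m$ and $m \ne p'$ holds, so wait until the listing confirms one of them. In the first case, output $0$ and continue with the pair $(p,m)$. In the second case, output $1$ and continue with $(m,p')$.

By Lemmas 6 and 7, each prefix of the output is stored by a regular coloring without label $\mathsf{halt}$. By Lemma 2, the output belongs to $\mathcal{C}$. □

### 6.3 Copies of Secrets

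Let $S^*$ consist of three copies $a_1, a_2, a_3$ of each variable $a \in S$. For $A \subseteq S$, put $A_i = \{a_i \mid a \in A\}$, and define
$$(A \parallel_C B)^* = A_1 \parallel_{C_3} B_2.$$
Let $Copy$ be the set of atoms
$$a_i \parallel_{a_j} S^* \setminus \{a_i, a_j\} \qquad (a \in S,\ i \ne j).$$
All these atoms belong to $\Phi$.

Let $R$ be a protocol over $S^*$ that satisfies $Copy$. For $r,s \in R$, let $r[a_i/s]$ be the result of changing the value of $a_i$ in $r$ to $s(a_i)$. The atoms of $Copy$ say that $r[a_i/s] \in R$ whenever $r$ and $s$ agree on another copy of $a$.

DEFINITION 11. *Let $N^a_i(r)$ be the set of values that can replace the value of $a_i$ in $r$ so that the result is a run. Define*
$$\bar r(a) = \big(N^a_1(r), N^a_2(r), N^a_3(r)\big), \qquad \bar R = \{\bar r \mid r \in R\}.$$

Thus $\bar R$ is a protocol over $S$.

LEMMA 9. *For all $r,s \in R$, $a \in S$, and $j \in \{1,2,3\}$:*

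1. *if $r(a_j) = s(a_j)$, then $\bar r(a) = \bar s(a)$;*
2. *$\bar r(a) = \bar s(a)$ if and only if $r[a_j/s] \in R$, and in this case $\overline{r[a_j/s]} = \bar r$.*

PROOF. For $i \ne j$, the atoms of $Copy$ give
$$N^a_i(r) = \{r'(a_i) \mid r' \in R,\ r'(a_j) = r(a_j)\}. \tag{3}$$
So $r(a_j) = s(a_j)$ implies $N^a_i(r) = N^a_i(s)$ for both indices $i \ne j$. Call these indices $i$ and $i'$. The run $r' = r[a_i/s]$ agrees with $r$ on $a_{i'}$ and with $s$ on $a_i$. Two uses of (3) give $N^a_j(r) = N^a_j(r') = N^a_j(s)$. This proves item 1.

If $\bar r(a) = \bar s(a)$, then $s(a_j) \in N^a_j(s) = N^a_j(r)$, so $r[a_j/s] \in R$. Conversely, suppose that $r' = r[a_j/s]$ is a run. It agrees with $r$ on some copy of every variable, and with $s$ on $a_j$. By item 1, $\bar r' = \bar r$ and $\bar r'(a) = \bar s(a)$. □

LEMMA 10. *$R \vDash A_1 \parallel_{C_3} B_2$ if and only if $\bar R \vDash A \parallel_C B$.*

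PROOF. ($\Rightarrow$) Let $\bar r \equiv_C \bar s$. Change the values of $s$ on $C_3$ to those of $r$, one at a time. By Lemma 9(2), the result is a run $s'$ with $\bar s' = \bar s$. Since $r \equiv_{C_3} s'$, there is a run $r'$ with $r \equiv_{A_1,C_3} r' \equiv_{B_2,C_3} s'$. By Lemma 9(1), $\bar r \equiv_{A,C} \bar r' \equiv_{B,C} \bar s$.

($\Leftarrow$) Let $r \equiv_{C_3} s$. By Lemma 9(1), $\bar r \equiv_C \bar s$. So there is a run $r'$ with $\bar r \equiv_{A,C} \bar r' \equiv_{B,C} \bar s$. One at a time, change the values of $r'$ on $A_1 \cup C_3$ to those of $r$, and its values on $B_2$ to those of $s$. By Lemma 9(2), each step gives a run with the same image in $\bar R$. The last of these runs is the required witness. □

### 6.4 Lower bound: final steps

Let $\varphi$ be the implication
$$\bigwedge \big(Copy \cup \{\chi^* \mid \chi \in H\}\big) \to \psi^*,$$
and let $\eta$ be the atom $x_1 \rhd x_2$. These formulas, and the algorithms below, are obtained effectively from an index of $\mathcal{C}$.

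For item 1 of Theorem 1, take $R_X$ and give all three copies of each variable the value of the original. The resulting protocol satisfies $Copy$ and $\eta$. It satisfies $\chi^*$ exactly when $R_X \vDash \chi$, so it is a counterexample to $\varphi$ by Lemma 3. Its table is decidable from $X$: check that the given copies of each variable agree, and then use Lemma 4.

For items 2 and 3, let $R$ be a counterexample to $\varphi$. By Lemma 10, $\bar R \nvDash \theta$. By Lemma 8, it suffices to produce a listing of $\bar R$. In both items we can enumerate the runs of $R$. By Lemma 9(2),
$$\bar r(a) = \bar s(a) \iff r[a_1/s] \in R,$$
so we can enumerate the equalities in $\bar R$.

In item 2 the right side is decidable, so we can enumerate the inequalities as well. In item 3 we have $R \vDash \eta$, and (3) gives $N^x_2(r) = \{r(x_2)\}$. Together with Lemma 9(1), this shows that $\bar r(x) \ne \bar s(x)$ if and only if $r(x_2) \ne s(x_2)$. The latter condition can be checked directly. This concludes the proof of Theorem 1. □

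## 7. UPPER BOUND

The converse of Theorem 1 is an application of Herbrand's construction.

THEOREM 2. *For every $\varphi \in \Phi^+$, the family of tables of counterexamples to $\varphi$ is Medvedev equivalent to a $\Pi^0_1$ class.*

PROOF. Let $S$ be the set of variables of $\varphi$. Take a predicate symbol $P_A$ of arity $|A|$ for each $A \subseteq S$. A first-order $\forall\exists$-sentence says that each $P_A$ is the projection of $P_S$ onto $A$.

Given this, an atom $A \parallel_C B$ is expressed by a universal sentence. It says that any two tuples of $P_S$ that agree on $C$ also agree on $A \cap B$, and that the first one on $A \cup C$ together with the second one on $B$ forms a tuple of $P_{A \cup B \cup C}$. A Boolean combination of universal sentences is equivalent to a $\forall\exists$-sentence. So a single sentence $\forall \vec u\, \exists \vec v\, \chi$, with $\chi$ quantifier-free, says that the predicates form the table of a protocol in which $\varphi$ fails.

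Introduce Skolem functions for $\vec v$ and one constant. Consider the truth assignments to variable-free atomic formulas, including equalities. Let $\mathcal{C}$ consist of those that satisfy all variable-free instances of the equality axioms and of the Skolemized sentence. This is a $\Pi^0_1$ class.

Given the table of a counterexample, interpret the predicates on $\mathbb{N}$ by this table and the constant by $0$. Compute Skolem functions by searching for the first witness of $\chi$. Evaluating the atomic formulas gives a member of $\mathcal{C}$.

Conversely, a member of $\mathcal{C}$ defines a model of the sentence on the equality classes of terms. Name each class by the least code of a term in it. The set of names and all the predicates are then decidable from the given member. So is the table of the counterexample $P_S$. □

By items 1 and 2 of Theorem 1, every $\Pi^0_1$ class arises in Theorem 2, up to Medvedev equivalence, from an implication in $\Phi$.

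## 8. COMPLETENESS AND INCOMPLETENESS

### 8.1 Decidable Protocols

THEOREM 3. *There is an implication $\varphi \in \Phi$ that has a $Y$-decidable counterexample if and only if $Y$ has PA degree. In particular, $\varphi$ is not valid, but it holds in all decidable protocols. The class of $Y$-decidable protocols is complete for $\Phi$, or for $\Phi^+$, if and only if $Y$ has PA degree.*

PROOF. Apply Theorem 1 to the class of completions of Peano arithmetic. By (F2), this gives the first two claims and the necessity in the third. If $Y$ has PA degree and a formula is not valid, then the class given by Theorem 2 is nonempty. By (F2), $Y$ computes a member of it, and hence the table of a counterexample. □

THEOREM 4. *The set of formulas of $\Phi$ that hold in all decidable protocols is $\Pi^0_3$-complete, and so is its subset of implications. The same is true for $\Phi^+$. Polynomial-time protocols satisfy exactly the same formulas.*

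PROOF. For an r.e. protocol given by an index, the truth of an atom is a $\Pi^0_2$ condition. So is the statement that a given program decides its table. Quantifying over both indices shows that the existence of a decidable counterexample is $\Sigma^0_3$.

The implication of Theorem 1 has a decidable counterexample if and only if $\mathcal{C}$ has a computable member. Hardness follows from (F3).

For the last claim we use padding, as in [1]. Let $R$ be decidable. Fix a program that, for $n = 0,1,\dots$ in turn, determines all members of $Tab(R)$ whose values are at most $n$. Let $c(n)$ be the step at which it completes round $n$. Rename each value $n$ as $2^{c(n)}$. The renaming is injective, so it preserves the truth of all formulas. To test an assignment for membership in the new table, run the program for as many steps as the largest given value has binary digits. This either recovers the old values and the answer, or shows that some given value is not a new name. □

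### 8.2 Enumerable Protocols

The first half of the next theorem is implicit in the chains of diagrams of [13]. We give a direct proof.

THEOREM 5. *The class of r.e. protocols is complete for $\Phi$. The class of co-r.e. protocols is complete for $\Phi^+$.*

PROOF. Let $\varphi \in \Phi$ have a counterexample $R$. For each atom of $\varphi$ that fails in $R$, choose two runs that violate it. Start a list with these finitely many runs.

Now process, in a fair order, every atom $A \parallel_C B$ of $\varphi$ that holds in $R$ and every pair of listed runs $r \equiv_C s$. Add the run that copies $r$ on $A \cup C$, copies $s$ on $B$, and has previously unused numbers elsewhere. This is possible because the sets are disjoint. The listed runs form an r.e. protocol $R'$ that satisfies all the processed atoms.

We define a map on the values of each variable that sends listed runs to runs of $R$. On the initial values it is the identity. When a run is added for $r$ and $s$, take a witness in $R$ for the images of $r$ and $s$, and send the new values to the values of that witness. The map need not be computable. It would send a witness for an initial violating pair to a witness in $R$, so these pairs still violate their atoms. Hence $R' \nvDash \varphi$.

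For the second claim, suppose that $\varphi \in \Phi^+$ is not valid. By Theorem 2 and (F1), it has a counterexample $R$ whose table is computable from the halting problem. By the limit lemma, this table is the pointwise limit of a computable sequence of sets $D_0, D_1, \dots$.

Let $m(n)$ be the least stage from which the sequence is constant on all assignments with values at most $n$. The function $m$ is nondecreasing. Its graph is co-r.e.: $m(n) = s$ means that no such change occurs after stage $s$, and that either $s = 0$ or a change occurs between stages $s-1$ and $s$.

Rename each value $n$ by the code of the pair $(n, m(n))$. A nonempty assignment with values $(n_i, s_i)$ belongs to the new table if and only if $m(n_i) = s_i$ for all $i$ and the assignment with values $n_i$ belongs to $D_{\max_i s_i}$. This condition is co-r.e. □

THEOREM 6. *The set of formulas of $\Phi^+$ that hold in all r.e. protocols is $\Pi^0_3$-complete. This remains true for implications in which only one atom is outside $\Phi$ and that atom has the form $a \rhd b$. In particular, r.e. protocols are not complete for such implications.*

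PROOF. The upper bound is as in Theorem 4. By items 1 and 3 of Theorem 1, the formula $\eta \to \varphi$ has an r.e. counterexample if and only if $\mathcal{C}$ has a computable member. This formula is equivalent to an implication of the stated form, so hardness follows from (F3). If $\mathcal{C}$ is the class from (F2), then the formula is not valid but has no r.e. counterexample. □

## 9. CONCLUSION

The completeness theorem for conditional independence between disjoint sets can be strengthened to r.e. protocols and to co-r.e. protocols. It cannot be strengthened to protocols that are both, and their theory has no r.e. axiomatization. The oracles that suffice to decide a counterexample to every non-valid formula are exactly those of PA degree.

Theorem 6 also explains the role of disjointness. The construction in [13] adds runs one at a time, and Lemma 5 of that paper guarantees that old values never have to be identified. Any effective construction with this property produces an r.e. protocol. Hence none can supply all counterexamples once a single functional dependency is allowed.

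The number of secrets in our formulas depends on the size of a Turing machine, and we have not tried to reduce it. The least number of secrets in a formula that is not valid but holds in all decidable protocols remains unknown.
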